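# Exact Coverage on Overlapping Groups from a Single Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Split conformal prediction is fit once and, with randomization, covers at exactly the target rate for every sample size. Existing methods for overlapping groups keep only one of these properties. Quantile regression on the group indicators is fit once but has biased coverage. Its full conformal version is exact but solves a new optimization problem for every prediction.

We show that both properties can be had together, which answers a question left open by Duchi (2025). We solve one quantile regression, with Rayleigh distributed weights and a random linear perturbation chosen so that refitting with the test point would not change the distribution of the solution. Our first algorithm, `GatedQR`, has exact coverage over any finite-dimensional class of bounded features and predicts without any optimization. Our second, `ExactQR`, returns just an intercept and one coefficient per group, and has exact coverage on every group, for every sample size and every distribution with continuous scores. When the feature covariance is well conditioned, both match the standard error bounds for quantile regression. We prove that an algorithm returning a single coefficient vector needs some such condition.

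## 1 Introduction

Let $\mathcal D$ be an unknown distribution over labeled examples $(x,y)$, and let $s(x,y)$ be a non-conformity score. Any threshold function $f$ defines prediction sets
$$\mathcal T^f(x)=\{y:s(x,y)\le f(x)\}.$$
Split conformal prediction takes $f$ to be a randomized order statistic of $n$ calibration scores (Vovk et al., 2005). This method is *fit once*: after calibration the data can be discarded. It is also *exact*: its coverage probability equals the target $q$ for every $n$.

Now suppose that we are given a collection $\mathcal G$ of groups $g:\mathcal X\to\{0,1\}$, and we ask for
$$\Pr[y\in\mathcal T^f(x)\mid g(x)=1]=q\qquad\text{for every }g\in\mathcal G.\tag{1}$$
The probability is over the calibration sample, the algorithm's randomness and the test example. Disjoint groups can be calibrated separately. Overlapping groups can be cut into disjoint cells, but there may be $2^{|\mathcal G|}$ cells, each needing its own data.

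Jung et al. (2023) found a way around this. Their algorithm `BatchGCP` minimizes pinball loss over linear combinations of the group indicators. The derivative of the loss along a group is proportional to that group's coverage error, so the population minimizer satisfies (1). On a finite sample, however, quantile regression has biased coverage. In a Gaussian linear model with $d$ features, for example, it under-covers by about $(q-\frac12)d/n$ (Bai et al., 2021).

Gibbs et al. (2025a) obtained (1) by inserting the test point into the regression. Their predictor keeps the calibration data and solves a linear program over it for each prediction. Duchi (2025) compared the two approaches and left open the development of methods that are computationally efficient like the first and valid like the second. We study the strict form of this problem:

> *Can one linear threshold function, computed before any test point is seen, satisfy (1) exactly while remaining as accurate as quantile regression?*

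### 1.1 Our Results

Let $d$ be the number of features, which is $|\mathcal G|+1$ for groups. Let $\lambda$ be the smallest eigenvalue of their second moment matrix, and put $\kappa=\min(q,1-q)$. Our algorithms use $n$ labeled and $2n+2$ unlabeled examples, so a labeled calibration set can simply be split in three. They do not need to know $\lambda$. Write
$$\varepsilon_*=40d^2\exp\left(-\frac{\kappa^2\lambda^2(n+1)}{2400\,d^2}\right).\tag{2}$$

**Exact Coverage without Refitting: `GatedQR`.** Algorithm 1 solves one perturbed quantile regression and obtains a coefficient vector $\hat\theta$. At prediction time it uses $\hat\theta$ unless a check fails. The check takes $O(d^2)$ time and memory and involves no labels. Coverage is exact for every $n$ and every distribution with continuous scores (Theorem 3.1), and the check fails with probability at most $\varepsilon_*$. So even if the check is omitted, the coverage bias of $\hat\theta$ is exponentially small in $n$.

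**A Single Coefficient Vector: `ExactQR`.** For groups, Algorithm 2 removes the check. Its output is one vector in $\mathbb R^d$, so it is deployed just as `BatchGCP` is. It satisfies (1) exactly (Theorem 3.2), and with probability at least $1-2^d\varepsilon_*$ its output is $\hat\theta$ itself. This failure probability is exponentially small once $n$ exceeds a constant times $d^3/(\kappa\lambda)^2$.

**Accuracy.** Conditional on the fitted vector $\hat\theta$, the coverage error on group $g$ is $O(\sqrt{d/(n\Pr[g(x)=1])})$. The excess pinball loss is of order $n^{-1/2}$ in general, and $O(d/n)$ when the population loss grows quadratically (Theorem 4.2).

**A Lower Bound.** Exactness holds for every $\lambda$, but the accuracy guarantee needs $\lambda$ not to be too small. For $q>1/2$ this is unavoidable. When $\lambda$ is of order $1/n$, every accurate algorithm that returns a single coefficient vector has coverage error $\Omega(d/n)$ on some instance (Theorem 5.1).

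### 1.2 Additional Related Work

Barber et al. (2021) handle overlapping groups conservatively, by taking the largest of the relevant group-wise thresholds. For `BatchGCP`, Jung et al. (2023) prove a coverage error of order $n^{-1/4}$, up to logarithms, under a Lipschitz assumption. Duchi (2025) improves this to $O(\sqrt{d\log n/(n\Pr[g(x)=1])})$. Bairaktari et al. (2025) treat groups that depend on the label, and Min et al. (2026) analyze the conditional miscoverage of `BatchGCP`. Gibbs et al. (2025b) give corrections to the coverage bias of quantile regression that are justified asymptotically. To our knowledge, every previous informative method satisfying (1) for general overlapping groups either refits at prediction time or passes to disjoint cells.

The link between pinball loss optimality and group coverage is due to Jung et al. (2023). Our Lemma 3.1 is a weighted form of the randomized dual argument of Gibbs et al. (2025a). Random weights and random linear terms have been used for resampling (Jin et al., 2001; Parzen et al., 1994), and linear perturbations hide a single example approximately in private learning (Chaudhuri et al., 2011). Lemma 3.2 is the classical representation of a Gaussian as a mixture of uniform distributions. What is new is the use of these tools to hide the test point *exactly*, and the conversion of the result into a single coefficient vector.

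## 2 Preliminaries

Fix $q\in(0,1)$. Scores lie in $[0,1]$, and we assume throughout that the score has no atoms conditional on $x$. This can be arranged by adding a little noise. An initial threshold model $f_0:\mathcal X\to[0,1]$ can be incorporated by using the score $(s-f_0+1)/2$.

We are given a feature map $\phi:\mathcal X\to\mathcal Q$, where $\mathcal Q=\{1\}\times[0,1]^{d-1}$. For *group features* the last $d-1$ coordinates are group indicators, and we take $\mathcal Q=\{1\}\times\{0,1\}^{d-1}$. We write $\Sigma=\mathbb E[\phi(x)\phi(x)^\top]$, $\lambda=\lambda_{\min}(\Sigma)$ and $\|\theta\|_\Sigma^2=\theta^\top\Sigma\theta$. The largest absolute entry of a matrix is denoted $\|\cdot\|_{\max}$.

**Definition 2.1.** An algorithm that assigns a threshold $\tau$ to an independent test example $(x,s)$ is *exact* if, for every distribution $\mathcal D$,
$$\mathbb E\big[\phi(x)\,(1[s\le\tau]-q)\big]=0.$$

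Exactness gives (1) for every group of positive mass. It also gives coverage $q$ under every covariate shift whose density ratio lies in the span of the features. A group that is a linear combination of the other features can therefore be dropped from $\phi$ without losing its guarantee.

The *coin* is the rule that uses threshold $2$ with probability $q$ and threshold $-2$ otherwise. It is exact but uninformative, so exactness must be paired with a measure of accuracy.

**Definition 2.2.** The *pinball loss* is
$$L_q(\tau,s)=\tfrac12|s-\tau|+(q-\tfrac12)(s-\tau).$$
We write $PB(\theta)=\mathbb E[L_q(\langle\theta,\phi(x)\rangle,s)]$.

Let $N=n+1$. Our algorithms receive three independent i.i.d. samples:

- a *labeled sample* $(v_j,s_j)_{j\le n}$, where $v_j=\phi(x_j)$;
- a *ghost sample* of feature vectors $V'=(v'_1,\dots,v'_N)$;
- a *pilot sample* of feature vectors $V''=(v''_1,\dots,v''_N)$.

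For a list $V$ let $\Gamma(V)=\sum_{v\in V}vv^\top$. The pilot sample determines
$$M=\Gamma(V''),\qquad \nu=\lambda_{\min}(M),\qquad t=\frac{\kappa\nu}{10d}.$$
A *Rayleigh* variable has density $re^{-r^2/2}$ on $r>0$ and mean $\bar R=\sqrt{\pi/2}$. When a convex function has several minimizers, we always select the one of least Euclidean norm.

## 3 Algorithms

### 3.1 Algorithmic Preliminaries

Both algorithms rest on the three lemmas below. Proofs are deferred to the appendices.

The first lemma turns first-order optimality into a statement about held-out points. Fix examples $(v_j,s_j)_{j\le N}$, weights $R_j>0$ and a vector $z$. Replace the loss of example $i$ by a linear term with coefficient $u$:
$$F_{i,u}(\theta)=\sum_{j\ne i}R_j\,|s_j-\langle\theta,v_j\rangle|-\langle z+uv_i,\theta\rangle.$$
Let $\theta_{i,u}$ be the minimizer. It does not depend on $s_i$.

**Lemma 3.1.** *Suppose that $F_{i,u}$ is coercive for every $i$ and every $|u|\le R_i$, and that $\langle\theta_{i,u},v_i\rangle\ne s_i$ for almost every such $u$. Then*
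$$\sum_{i=1}^N v_i\int_{-R_i}^{R_i}\big(1[s_i\le\langle\theta_{i,u},v_i\rangle]-q\big)\,du=z-(2q-1)\sum_{i=1}^NR_iv_i.\tag{3}$$

The right side of (3) contains no labels. The obstacle to fitting once is the term $uv_i$, which depends on the test features. With constant weights, $u$ is uniform on an interval. Rayleigh weights make it Gaussian.

**Lemma 3.2.** *If $R$ is Rayleigh and $W\sim\mathcal N(0,I_3)$, then for every bounded measurable $h$,*
$$\mathbb E\int_{-R}^Rh(R,u)\,du=\sqrt{2\pi}\;\mathbb E\,h(\|W\|,W_1).$$

To see why this helps, let $z$ contain Gaussian noise with covariance $C-\sum_{j\le N}v_jv_j^\top$ for some large matrix $C$. This treats all $N$ examples symmetrically. When $u$ is standard Gaussian, the noise in $z+uv_N$ has covariance
$$C-\sum_{j\le N}v_jv_j^\top+v_Nv_N^\top=C-\sum_{j\le n}v_jv_j^\top,$$
which does not involve the test point. The ghost sample will supply a mean for $z$ that makes the right side of (3) vanish in expectation.

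Two things can go wrong: the covariance may fail to be positive definite, and the objective may be unbounded. We exclude both with a condition that preserves the symmetries of the problem.

**Definition 3.1 (Balance).** A *cell function* is a product of two factors, each of the form $a[l]$ or $1-a[l]$, where $a[l]$ is a coordinate of $a\in\mathcal Q$. A list $V$ of $N$ feature vectors is *balanced* if $t>0$ and every cell function $c$ satisfies
$$\sum_{v\in V}c(v)\ge\sum_{v\in V''}c(v)-t.$$

**Definition 3.2 (Gate).** Consider lists $V,V'$ of length $N$, weights $R,R'\in(0,\infty)^N$ and a vector $\zeta\in\mathbb R^d$. The *gate is open* if:

1. $V$ and $V'$ are balanced;
2. all $2N$ weights are at most $t$;
3. $\|\sum_j(R_j-\bar R)v_jv_j^\top\|_{\max}\le2t$, and likewise for $(V',R')$;
4. $\|\zeta\|_\infty\le2t$.

**Lemma 3.3.** *If $V$ and $V'$ are balanced, then $3M-\Gamma(V)-\Gamma(V')\succeq0.7\nu I$. If the gate is open and $z=(2q-1)\sum_jR'_jv'_j+\zeta$, then $F_{i,u}$ is coercive for every $i$ and every $|u|\le R_i$.*

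### 3.2 `GatedQR`: Obtaining Exact Coverage without Refitting

---
**Algorithm 1: `GatedQR`**

*Calibration.*

1. Draw independent Rayleigh weights $R_1,\dots,R_n$ and $R'_1,\dots,R'_N$.
2. Let $K=3M-\sum_{j\le n}v_jv_j^\top-\Gamma(V')$. Draw $\xi\sim\mathcal N(0,K)$ if $K\succ0$, and set $\xi=0$ otherwise.
3. Let $\Delta=(2q-1)\big(\sum_{j\le N}R'_jv'_j-\sum_{j\le n}R_jv_j\big)+\xi$. Compute, if it exists,
$$\hat\theta=\operatorname*{argmin}_\theta\ 2\sum_{j\le n}R_jL_q(\langle\theta,v_j\rangle,s_j)-\langle\Delta,\theta\rangle.\tag{4}$$

*Prediction at $x$.* Let $a=\phi(x)$ and $V=(v_1,\dots,v_n,a)$.

4. If $V$ or $V'$ is not balanced, use the coin and stop.
5. Draw $W_1\sim\mathcal N(a^\top K^{-1}\xi,\ 1-a^\top K^{-1}a)$ and $W_2,W_3\sim\mathcal N(0,1)$ independently. Set $R_N=\|W\|$ and $\zeta=\xi-W_1a$.
6. If the gate is open, use the threshold $\langle\hat\theta,a\rangle$. Otherwise use the coin.
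---

Problem (4) is a linear program. By Lemma 3.3, $K-aa^\top\succ0$ whenever step 5 is reached, so the variance in that step is positive. Prediction needs only $O(d^2)$ stored numbers and $O(d^2)$ operations, because the gate depends on the samples through sums and maxima.

**Theorem 3.1.** *In Algorithm 1, $\hat\theta$ exists whenever the gate is open. For every $n\ge1$ the algorithm is exact, even conditional on the pilot sample.*

The proof uses Lemma 3.2 to write the coverage error as a multiple of the expectation of (3) on the event that the gate is open. That expectation vanishes because $\zeta$ is symmetric and the two lists can be swapped.

### 3.3 `ExactQR`: Obtaining a Single Coefficient Vector

For group features, some gates can be written into the coefficients. A *subcube* of $\mathcal Q$ is a set defined by fixing the values of some coordinates.

**Definition 3.3 (Restriction).** Given a subcube $B$, choose $h_B\in\mathbb R^d$ so that $\langle h_B,a\rangle$ counts the fixed coordinates on which $a$ disagrees with $B$. This is possible because the first coordinate of $a$ is $1$. Let $\sigma=1$ with probability $q$ and $\sigma=-1$ otherwise, and define
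$$\mathrm{Restrict}(\theta,B)=\theta+\sigma(2+\|\theta\|_1)h_B.$$

The restricted vector gives the same thresholds as $\theta$ on $B$, and the same prediction sets as the coin outside $B$. The coin itself is the random vector $2\sigma e_1$.

Fix the three samples. Let $\omega=(R_1,\dots,R_n,R',\xi)$ be the randomness drawn during calibration, and let $P$ be its law. Let $p_a(\omega)$ be the probability that Algorithm 1 uses $\hat\theta(\omega)$ at the feature vector $a$. Define
$$\mathcal A=\{a\in\mathcal Q:(v_1,\dots,v_n,a)\text{ is balanced}\},\qquad\varepsilon=8d^2e^{-t^2/(6N)}.$$
Let $\mathcal E$ be the event that each of the following is at most $t$: every weight in $\omega$, the norm $\|\xi\|_\infty$, and the two norms
$$\Big\|\sum_{j\le n}(R_j-\bar R)v_jv_j^\top\Big\|_{\max},\qquad\Big\|\sum_{j\le N}(R'_j-\bar R)v'_jv_j'^\top\Big\|_{\max}.$$

**Lemma 3.4.** *Suppose that $\varepsilon<1$, that $V'$ is balanced and that $\mathcal A\ne\emptyset$. Then $P(\mathcal E)\ge1-\varepsilon$, and $p_a(\omega)\ge1-\varepsilon$ for all $a\in\mathcal A$ and $\omega\in\mathcal E$. For group features, $\mathcal A$ is a subcube.*

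So apart from a small remainder, the gate is a restriction to a subcube. We reproduce the remainder by guessing the test point's group memberships. A guess is right with probability only $2^{-(d-1)}$, but the remainder is small enough to pay for this. For $a\in\mathcal A$ put
$$\rho_a(\omega)=\frac{p_a(\omega)-(1-\varepsilon)1[\omega\in\mathcal E]}{2\varepsilon}.$$
By Lemma 3.4, $\rho_a\ge0$ and $\int\rho_a\,dP\le(1-(1-\varepsilon)^2)/(2\varepsilon)\le1$.

---
**Algorithm 2: `ExactQR`**

1. Let $\delta=2^d\varepsilon$. If $\delta\ge1$, or $V'$ is not balanced, or $\mathcal A=\emptyset$, output the coin.
2. With probability $1/(1+\delta)$, take the *main branch*. Draw $\omega\sim P$. If $\omega\in\mathcal E$, then with probability $1-\varepsilon$ output $\mathrm{Restrict}(\hat\theta(\omega),\mathcal A)$.
3. With the remaining probability $\delta/(1+\delta)$, take the *repair branch*. Draw $a$ uniformly from $\mathcal Q$. If $a\in\mathcal A$, draw $\omega$ from the sub-probability measure $\rho_a\,dP$. If the draw succeeds, output $\mathrm{Restrict}(\hat\theta(\omega),\{a\})$.
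4. If the chosen branch produced no output, output the coin.
---

**Theorem 3.2.** *For group features, Algorithm 2 outputs a vector $\theta\in\mathbb R^d$ such that, for every $n\ge1$, every distribution $\mathcal D$ and every $g\in\mathcal G$ of positive mass,*
$$\Pr\big[s(x,y)\le\langle\theta,\phi(x)\rangle\ \big|\ g(x)=1\big]=q.$$

**Remark 3.1.** Each branch solves (4) at most once. The draw in the repair branch takes one proposal and one accept-or-reject step, with probabilities given by one- and two-dimensional integrals (Appendix A.3). No step enumerates $\mathcal Q$.

## 4 Out of Sample Generalization

Exactness holds on average over the calibration data, and the coin has it too. We now show that the model actually produced is accurate. First, the safeguards of Section 3 are almost never triggered.

**Theorem 4.1.** *Let $\varepsilon_*$ be as in (2).*

1. *For every fixed $x$, Algorithm 1 uses the threshold $\langle\hat\theta,\phi(x)\rangle$ with probability at least $1-\varepsilon_*$.*
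2. *For group features, with probability at least $1-2^d\varepsilon_*$, Algorithm 2 takes the main branch and outputs $\hat\theta$ unchanged.*

Consider the rule that always uses $\hat\theta$, or an arbitrary vector if $\hat\theta$ does not exist. By part 1 and Theorem 3.1, its coverage is within $\varepsilon_*$ of $q$ on every group.

Second, the perturbations in (4) are of the same order as the sampling noise, so the usual analysis of quantile regression still applies. For $\lambda>0$, let $\theta^*$ minimize $PB$ and define
$$r(\eta)=\sup\{\|\theta-\theta^*\|_\Sigma:\ PB(\theta)\le PB(\theta^*)+\eta\}.$$

**Theorem 4.2.** *Suppose $\lambda>0$. There is a universal constant $C$ for which the following hold.*

1. *Take group features and $\beta\in(0,1)$. With probability at least $1-\beta$, if $\hat\theta$ exists then every $g\in\mathcal G$ satisfies*
$$\Big|\Pr\big[s\le\langle\hat\theta,\phi(x)\rangle\ \big|\ g(x)=1,\hat\theta\big]-q\Big|\le C\sqrt{\frac{d+\ln(1/\beta)}{n\Pr[g(x)=1]}}.$$
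2. *For any features and any $\eta>0$,*
$$\Pr\big[\hat\theta\text{ exists and }PB(\hat\theta)>PB(\theta^*)+\eta\big]\le\frac{8\,r(\eta)}{\eta}\sqrt{\frac dn}.$$
*Moreover, $r(\eta)\le6\kappa^{-1}\sqrt{d/\lambda}$ for $\eta\le1$.*

Part 2 gives excess loss $O(d/(\kappa\sqrt{\lambda n}))$ in probability, with no density assumption. If $r(\eta)=O(\sqrt\eta)$ for small $\eta$, it gives the parametric rate $O(d/n)$.

## 5 A Lower Bound

When two groups almost coincide, an additive model cannot raise its threshold on both of their rare differences without also raising it on common examples. This rules out a version of our results for `ExactQR` with no dependence on $\lambda$.

**Theorem 5.1.** *Let $q=\frac12+\gamma$ with $0<\gamma<\frac12$, let $k$ be even, and let $n\ge k$. Take $\mathcal X=\{0,1\}^k$ with the coordinates as groups. There is a family of distributions, each with $\lambda\ge\gamma/(16n)$, with the following property.*

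*Suppose a randomized algorithm maps $n$ examples to a vector $\theta$. Suppose that on every distribution in the family, its thresholds clipped to $[0,1]$ have expected pinball loss at most $PB(\theta^*)+(1-q)\gamma/64$. Then for some distribution in the family and some group $g$,*
$$\Big|\Pr\big[s\le\langle\theta,\phi(x)\rangle\ \big|\ g(x)=1\big]-q\Big|\ge\frac{\gamma^2k}{16n}.$$

For fixed $q>1/2$, an exact and accurate coefficient vector therefore needs $\Omega(1/\lambda)$ examples in the worst case. Algorithm 2 outputs $\hat\theta$ with high probability after $O(d^3/\lambda^2)$ examples. We do not determine the optimal polynomial, and we have not optimized constants.

## A Missing Details from Section 3

### A.1 Missing Details from Section 3.1

**Proof of Lemma 3.1.** Consider the full objective
$$F(\theta)=\sum_{j\le N}R_j|s_j-\langle\theta,v_j\rangle|-\langle z,\theta\rangle.$$
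Since $F\ge F_{1,0}$, it is coercive and has a minimizer $\bar\theta$. By first-order optimality there are $b_j\in[-R_j,R_j]$ with
$$z+\sum_jb_jv_j=0,$$
where $b_j=R_j$ if $s_j>\langle\bar\theta,v_j\rangle$ and $b_j=-R_j$ if $s_j<\langle\bar\theta,v_j\rangle$.

The same equation shows that $\bar\theta$ minimizes $F_{i,b_i}$. Add the inequalities $F_{i,b_i}(\bar\theta)\le F_{i,b_i}(\theta_{i,u})$ and $F_{i,u}(\theta_{i,u})\le F_{i,u}(\bar\theta)$ to obtain
$$(u-b_i)\langle\theta_{i,u}-\bar\theta,v_i\rangle\ge0.$$

If $b_i<u\le R_i$, then $b_i\ne R_i$, so $s_i\le\langle\bar\theta,v_i\rangle\le\langle\theta_{i,u},v_i\rangle$. If $-R_i\le u<b_i$, then in the same way $s_i\ge\langle\theta_{i,u},v_i\rangle$, and this inequality is strict for almost every $u$. The $i$th integral in (3) therefore equals $R_i-b_i-2qR_i$. Multiplying by $v_i$ and summing gives the claim. $\square$

**Proof of Lemma 3.2.** Given $W_1=u$, the variable $\|W\|^2-u^2$ is chi-squared with two degrees of freedom. Thus
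$$\Pr[\|W\|>r\mid W_1=u]=e^{-(r^2-u^2)/2}\qquad\text{for }r>|u|.$$
Differentiating and multiplying by the density of $W_1$ shows that $(\|W\|,W_1)$ has density $re^{-r^2/2}/\sqrt{2\pi}$ on $\{|u|<r\}$. This is the claim. $\square$

**Proof of Lemma 3.3.** The four cell functions formed from a pair of coordinates sum to $1$. Lower bounds on three of them thus give an upper bound on the fourth. Hence a balanced list satisfies
$$\|\Gamma(V)-M\|_{\max}\le3t.$$
The operator norm is at most $d\|\cdot\|_{\max}$, and $td\le\nu/20$. Therefore
$$3M-\Gamma(V)-\Gamma(V')\succeq M-6td\,I\succeq0.7\nu I.$$

Now suppose that the gate is open. Then
$$\Big\|\sum_jR_jv_jv_j^\top-\bar RM\Big\|_{\max}\le2t+3\bar Rt\le6t,\tag{5}$$
and likewise for the ghost list. The first columns of the two weighted sums are $\sum_jR_jv_j$ and $\sum_jR'_jv'_j$, so these vectors differ by at most $12t$ in each coordinate. Since $|u|\le R_i\le t$, we can write
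$$z+uv_i=(2q-1)\sum_{j\ne i}R_jv_j+e,\qquad\|e\|_\infty\le12t+t+t+2t=16t.$$
By (5), the matrix $\sum_{j\ne i}R_jv_jv_j^\top$ has smallest eigenvalue at least $\bar R\nu-7td\ge0.9\nu$.

We have $|w|-(2q-1)w\ge2\kappa|w|$ for real $w$, and $|\langle\theta,v_j\rangle|\le\sqrt d\|\theta\|$. So for $\theta\ne0$,
$$\begin{aligned}
F_{i,u}(\theta)+\sum_{j\ne i}R_j
&\ge2\kappa\sum_{j\ne i}R_j|\langle\theta,v_j\rangle|-16t\sqrt d\,\|\theta\|\\
&\ge2\kappa\,\frac{0.9\nu\|\theta\|^2}{\sqrt d\,\|\theta\|}-\frac{1.6\kappa\nu}{\sqrt d}\|\theta\|
=\frac{0.2\kappa\nu}{\sqrt d}\|\theta\|.
\end{aligned}$$
Balance requires $\nu>0$, so $F_{i,u}$ is coercive. $\square$

### A.2 Missing Details from Section 3.2

**Proof of Theorem 3.1.** Condition on the pilot sample throughout. Write $(v_N,s_N)$ for the test example, $V=(v_1,\dots,v_N)$, and $\tau$ for the threshold used. The coin covers with probability $q$ independently of everything else. Only runs in which the gate is open therefore contribute to $\mathbb E[v_N(1[s_N\le\tau]-q)]$.

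**(1) The law of the noise.** Condition on all examples and on $R_1,\dots,R_n,R'$, and suppose that $V$ and $V'$ are balanced. The pair $(\xi,W_1)$ is centered Gaussian, with $\operatorname{Var}(W_1)=1$ and $\operatorname{Cov}(\xi,W_1)=v_N$. Hence $W$ and $\zeta=\xi-W_1v_N$ are independent, with
$$W\sim\mathcal N(0,I_3),\qquad\zeta\sim\mathcal N\big(0,\ 3M-\Gamma(V)-\Gamma(V')\big).\tag{6}$$
Put $z=(2q-1)\sum_jR'_jv'_j+\zeta$. By Definition 2.2, the objective (4) equals $F_{N,W_1}$ up to an additive constant. Since $|W_1|\le R_N$, Lemma 3.3 shows that $\hat\theta=\theta_{N,W_1}$ exists when the gate is open.

**(2) A symmetric experiment.** Draw the examples as before, and draw all $2N$ weights independently from the Rayleigh distribution. Draw $\zeta$ according to (6) if both lists are balanced, and set $\zeta=0$ otherwise. Let $A$ indicate that the gate is open, and write $\mathbb E_{\rm sym}$ for expectation in this experiment. Step (1) and Lemma 3.2 give
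$$\mathbb E\big[v_N(1[s_N\le\tau]-q)\big]=\frac1{\sqrt{2\pi}}\,\mathbb E_{\rm sym}\left[A\,v_N\int_{-R_N}^{R_N}\big(1[s_N\le\langle\theta_{N,u},v_N\rangle]-q\big)\,du\right].\tag{7}$$

**(3) Averaging over the held-out example.** Permuting the triples $(v_i,s_i,R_i)$ preserves the law of the experiment and the value of $A$. We may therefore replace the index $N$ on the right of (7) by an average over $i\le N$.

The vector $\theta_{i,u}$ does not depend on $s_i$, and $s_i$ has no atoms given all the other variables. By Fubini's theorem, the condition on ties in Lemma 3.1 holds almost surely. Coercivity holds when $A=1$, by Lemma 3.3. So (7) equals
$$\frac1{N\sqrt{2\pi}}\,\mathbb E_{\rm sym}\left[A\zeta+(2q-1)A\Big(\sum_jR'_jv'_j-\sum_jR_jv_j\Big)\right].$$

**(4) Two symmetries.** This expression involves only $(V,R,V',R',\zeta)$. The law of these variables and the value of $A$ are preserved by $\zeta\mapsto-\zeta$, so the first term vanishes. They are also preserved by exchanging $(V,R)$ with $(V',R')$, because the covariance in (6) is symmetric in the two lists. So the second term vanishes too. $\square$

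### A.3 Missing Details from Section 3.3

We use Gaussian concentration: a $1$-Lipschitz function $Y$ of a standard Gaussian vector satisfies $\mathbb Ee^{\alpha(Y-\mathbb EY)}\le e^{\alpha^2/2}$ for all real $\alpha$. This applies to a Rayleigh variable, which is the norm of a standard Gaussian vector in the plane.

**Proof of Lemma 3.4.** Let $\varepsilon_0=e^{-t^2/(6N)}$. Since $\varepsilon<1$, we have $t^2>12N$. Since $\nu\le M_{11}=N$, we have $t\le N/20$. Together these give $t>240$.

Each entry of the two weighted matrices in the definition of $\mathcal E$ exceeds $t$ in absolute value with probability at most $2e^{-t^2/(2N)}$. Each coordinate of $\xi$ has variance at most $3N$. Each weight exceeds $t$ with probability $e^{-t^2/2}$. Hence
$$P(\mathcal E^c)\le4d^2e^{-t^2/(2N)}+2d\varepsilon_0+2Ne^{-t^2/2}\le(4d^2+2d+1)\varepsilon_0\le\varepsilon.\tag{8}$$

Let $\omega\in\mathcal E$ and $a\in\mathcal A$. If $\|W\|\le t$, then $|R_N-\bar R|\le t$ and $|W_1|\le t$, so the gate is open. By Lemma 3.3,
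$$|a^\top K^{-1}\xi|\le\frac{td}{0.7\nu}\le1.$$
Given $\omega$, the variable $\|W\|$ is thus stochastically dominated by $1+\|G\|$ with $G\sim\mathcal N(0,I_3)$. As $\mathbb E\|G\|\le2$, we get
$$1-p_a(\omega)\le e^{-(t-3)^2/2}\le\varepsilon.$$

Finally, each balance constraint has the form $c(a)\ge w$ for a number $w$ determined by the samples. For group features, $c(a)\in\{0,1\}$. The constraint is then vacuous, impossible, or equivalent to $c(a)=1$, which fixes at most two coordinates. A nonempty intersection of such constraints is a subcube. $\square$

**Proof of Theorem 3.2.** Condition on the pilot sample, which determines $\delta$. If $\delta\ge1$, the algorithm outputs the coin and is exact. Assume $\delta<1$, and fix the other two samples and a test example $(a,s)$.

If $V'$ is not balanced or $a\notin\mathcal A$, both algorithms cover this example with probability $q$. Otherwise, let
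$$\psi(\omega)=1[s\le\langle\hat\theta(\omega),a\rangle]-q,$$
with $\psi=0$ when $\hat\theta$ does not exist. A repair branch that guesses a vector other than $a$ acts as the coin at $a$. The coverage probability of Algorithm 2, minus $q$, is therefore
$$\frac1{1+\delta}\int\psi\left((1-\varepsilon)1_{\mathcal E}+\frac{\delta}{2^{d-1}}\rho_a\right)dP=\frac1{1+\delta}\int\psi\,p_a\,dP.$$

In every case, the coverage error of Algorithm 2 is that of Algorithm 1 divided by $1+\delta$. This factor depends only on the pilot sample. The conditional statement of Theorem 3.1 completes the proof. $\square$

**Sampling in the repair branch.** The union bound (8) covers $\mathcal E^c$ by one-sided tail events $B_l$, with probability bounds $\pi_l$ that sum to at most $\varepsilon$. For each there is an explicit law $Q_l$ with $dQ_l/dP\ge1/\pi_l$ on $B_l$:

- For a single weight, condition that weight to exceed $t$.
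- For a weighted sum $T$, tilt by $e^{tT/N}$. The weights remain independent.
- For $T=\pm\xi[l]$, tilt by $e^{tT/(3N)}$. This shifts the Gaussian mean.

Let
$$Q=\tfrac12P+\tfrac12\,\frac{\sum_l\pi_lQ_l}{\sum_l\pi_l}.$$
On $\mathcal E$ we have $dQ/dP\ge\frac12\ge\rho_a$. Off $\mathcal E$ we have $dQ/dP\ge1/(2\varepsilon)\ge\rho_a$. It therefore suffices to draw once from $Q$ and accept with probability $\rho_a/(dQ/dP)$. The normalizing constants of the tilts are products of one-dimensional integrals, and $p_a$ is an integral over $(\|W\|,W_1)$.

## B Missing Details from Section 4

### B.1 Helpful Concentration Bounds

In addition to the Hoeffding and Bernstein inequalities, we use the following standard facts (Vershynin, 2018, Chapter 8; Ledoux and Talagrand, 1991, Chapters 4 and 6).

**Fact B.1.** *Let $\mathcal H$ be a class of indicator functions of VC dimension at most $d+1$. For i.i.d. points $Z_1,\dots,Z_m$, with probability at least $1-e^{-\ell}$,*
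$$\sup_{h\in\mathcal H}\Big|\sum_j(h(Z_j)-\mathbb Eh)\Big|\le C\sqrt{m(d+\ell)}.$$
*For fixed points and independent centered $1$-subgaussian variables $Y_j$, the same bound holds for $\sup_h|\sum_jY_j(h(Z_j)-q)|$.*

**Fact B.2.** *Let $(w_j,\psi_j)$ be independent, where $w_j\in\mathbb R^d$ and $\psi_j$ is a $1$-Lipschitz function with $\psi_j(0)=0$. For independent uniform signs $\sigma_j$,*
$$\mathbb E\sup_{\|\theta\|_\Sigma\le r}\Big|\sum_j\big(\psi_j(\langle\theta,w_j\rangle)-\mathbb E\psi_j(\langle\theta,w_j\rangle)\big)\Big|\le4r\,\mathbb E\Big\|\sum_j\sigma_jw_j\Big\|_{\Sigma^{-1}}.$$

### B.2 Proof of Theorem 4.1

Let $t_0=\kappa\lambda N/(20d)$, so that $\varepsilon_*=40d^2e^{-t_0^2/(6N)}$. We may assume $\varepsilon_*<1$, which implies $t_0\ge3$.

Let $H$ be the event that, in each of the three samples, the sum of every cell function is within $t_0/3$ of its mean. There are at most $4d^2$ cell functions, so Hoeffding's inequality gives
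$$\Pr[H^c]\le24d^2e^{-2t_0^2/(9N)}\le\tfrac35\varepsilon_*.$$

On $H$ we have $\nu\ge N\lambda-dt_0/3\ge N\lambda/2$. Hence $t\ge t_0$ and $\varepsilon\le\varepsilon_*/5$. The ghost list is balanced, and every cell function satisfies
$$\sum_{j\le n}c(v_j)\ge\sum_{v\in V''}c(v)-\tfrac23t_0-1\ge\sum_{v\in V''}c(v)-t.$$
Cell functions are nonnegative, so $\mathcal A=\mathcal Q$.

By Lemma 3.4, Algorithm 1 then uses the coin with probability at most $2\varepsilon\le\frac25\varepsilon_*$. This proves part 1.

For part 2, we may assume $2^d\varepsilon_*<1$, so $\delta<1$ on $H$. Since $\mathrm{Restrict}(\hat\theta,\mathcal Q)=\hat\theta$, the failure probability given samples in $H$ is at most $2\varepsilon+\delta$. The total is at most $(1+2^d/5)\varepsilon_*\le2^d\varepsilon_*$. $\square$

### B.3 Proof of Theorem 4.2

**(1) Coverage.** Fix a group $g$ of mass $\pi$, and put $\ell=d+\ln(1/\beta)$. We may assume that $n\pi$ exceeds a large constant times $\ell$, since otherwise the bound is trivial. Let $I$ be the set of labeled examples in $g$, and let $\mathrm{cov}_g(\theta)$ be the population coverage of $\theta$ conditional on $g$.

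Optimality of $\hat\theta$ along the coordinate of $g$ gives
$$\sum_{j\in I}R_j\big(1[s_j<\langle\hat\theta,v_j\rangle]-q\big)\le\frac{\Delta_g}2\le\sum_{j\in I}R_j\big(1[s_j\le\langle\hat\theta,v_j\rangle]-q\big).\tag{9}$$

With suitable constants, the following three statements hold together with probability at least $1-e^{-\ell}$.

- By Bernstein's inequality, $n\pi/2\le|I|\le2n\pi$ and $M_{gg}\le2N\pi$.
- Uniformly in $\theta$, both sums in (9) are within $C\sqrt{n\pi\ell}$ of $\bar R|I|(\mathrm{cov}_g(\theta)-q)$. To see this, condition on $I$, write $R_j=\bar R+(R_j-\bar R)$, and apply the two parts of Fact B.1. Strict and weak inequalities have the same population probability because the scores have no atoms.
- $|\Delta_g|\le C\sqrt{n\pi\ell}$. The two weighted sums in $\Delta_g$ have means that differ by $\bar R\pi$, and each concentrates at this scale by Bernstein's inequality. The Gaussian term has conditional variance at most $3M_{gg}$.

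Substituting into (9) gives $|\mathrm{cov}_g(\hat\theta)-q|\le C\sqrt{\ell/(n\pi)}$, after enlarging $C$. A union bound over the groups costs $de^{-\ell}\le\beta$.

**(2) Pinball loss.** Let $J$ be one half of the objective (4). Put $r=r(\eta)$ and
$$Y=\sup_{\|\theta-\theta^*\|_\Sigma\le r}\Big|J(\theta)-J(\theta^*)-n\bar R\big(PB(\theta)-PB(\theta^*)\big)\Big|.$$
We have $\mathbb E\|R_jv_j\|_{\Sigma^{-1}}^2=2d$. By Fact B.2 with $w_j=R_jv_j$, the loss terms contribute at most $4r\sqrt{2nd}$ to $\mathbb EY$.

The difference of weighted sums in $\Delta$ has $2N-1$ independent terms, and its mean is that of a single term. Its second moment in the $\Sigma^{-1}$ norm is therefore at most $4Nd$. The vector $\xi$ is conditionally centered with covariance at most $3M$, so it adds at most $3Nd$. Hence
$$\mathbb EY\le4r\sqrt{2nd}+\tfrac r2\sqrt{7Nd}\le7r\sqrt{Nd}.$$

Suppose that $\hat\theta$ has excess loss greater than $\eta$. Some point $\theta$ on the segment from $\theta^*$ to $\hat\theta$ has excess loss exactly $\eta$. It lies within distance $r$ of $\theta^*$, and $J(\theta)\le J(\theta^*)$ by convexity. So $Y\ge n\bar R\eta$. Markov's inequality and $N\le2n$ give the stated probability bound.

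Finally, let $\eta\le1$, and let $\theta$ have excess loss at most $\eta$. Then $PB(\theta)\le2$. Since $L_q(\tau,s)\ge\kappa(|\tau|-1)$, we get $\mathbb E|\langle\theta,\phi\rangle|\le3/\kappa$. Therefore
$$\|\theta\|_\Sigma^2\le\sqrt d\,\|\theta\|\cdot\frac3\kappa\le\frac3\kappa\sqrt{\frac d\lambda}\,\|\theta\|_\Sigma.$$
The same bound applies to $\theta^*$, and the triangle inequality bounds $r(\eta)$. $\square$

## C Missing Details from Section 5

**Proof of Theorem 5.1.** Let $m=k/2$ and $p=\gamma/(4n)$, so that $p\le1/(16m)$. Arrange the groups in $m$ pairs. Let $o$ be the point in no group. Let $b_l$ be the point in both groups of pair $l$ and no others. Let $u_l^+$ and $u_l^-$ be the points in only the first and only the second group of that pair. Every linear threshold function $f=\langle\theta,\phi\rangle$ satisfies
$$f(u_l^+)+f(u_l^-)=f(o)+f(b_l).\tag{10}$$

For $\sigma\in\{+,-\}^m$, the distribution $\mathcal D_\sigma$ gives mass $1/2$ to $o$, mass $1/k-p\ge1/(4m)$ to each $b_l$, and mass $p$ to each $u_l^{\sigma_l}$. Scores are uniform on $[0,1/4]$ at $o$ and at each $b_l$. They are uniform on $[3/4,1]$ at each $u_l^{\sigma_l}$.

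**(1) Conditioning.** The coordinates of $\theta$ are $f(o)$ and, for each $l$, the differences $f(u_l^{\sigma_l})-f(o)$ and $f(b_l)-f(u_l^{\sigma_l})$. Thus
$$\|\theta\|^2\le(1+2m)f(o)^2+2\sum_lf(b_l)^2+4\sum_lf(u_l^{\sigma_l})^2\le\frac4p\|\theta\|_\Sigma^2.$$
This gives $\lambda\ge p/4=\gamma/(16n)$. It also shows that the $k+1$ feature vectors in the support are linearly independent, so $\theta^*$ predicts the true conditional quantile at every support point.

**(2) What accuracy implies.** A threshold above $1/2$ at $o$ or $b_l$ has conditional excess loss at least $(1-q)/4$, even after clipping. Let $B_l$ be the event that the output has $f(o)>1/2$ or $f(b_l)>1/2$. For every $\sigma$, the accuracy assumption gives
$$\frac1m\sum_l\Pr[B_l]\le\frac{16}{1-q}\cdot\frac{(1-q)\gamma}{64}=\frac\gamma4.$$
Outside $B_l$, equation (10) shows that at least one of $f(u_l^+)$ and $f(u_l^-)$ is at most $1/2$. Such a threshold covers no score in $[3/4,1]$.

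**(3) Under-coverage on a rare point.** Draw $\sigma$ uniformly. The sample contains $u_l^{\sigma_l}$ with probability at most $np=\gamma/4$. Given that it does not, $\sigma_l$ is uniform and independent of the output. Averaged over $\sigma$ and $l$, the coverage at $u_l^{\sigma_l}$ is therefore at most
$$\frac12+\frac\gamma4+\frac\gamma4=q-\frac\gamma2.$$
Fix $\sigma$ and $l$ for which the coverage is at most this value.

**(4) Passing to a group.** On the support of $\mathcal D_\sigma$, the indicator of $u_l^{\sigma_l}$ is the difference of the two group indicators in pair $l$. One of these two groups therefore has
$$\big|\mathbb E[g(x)(1[s\le f(x)]-q)]\big|\ge\frac{p\gamma}4=\frac{\gamma^2}{16n}.$$
Its mass is at most $1/k$, and dividing by the mass proves the theorem. $\square$
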